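# The Kernel Limit of Deep Physics-Informed Networks at the Sharp Regularity of the Activation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gan, Li, Lin and Shi proved that a wide network trained on the residual of a linear differential operator of order $k$ follows a kernel gradient flow, uniformly in time and space. They assume a $C^{k+2}$ activation, an invertible limiting Gram matrix, and a continuity condition on the gradient, which they verify for one hidden layer in dimension one. For Gaussian initialization, we remove the last two hypotheses in every depth and dimension. We also lower the first to $k+1$ square-integrable derivatives, the last one continuous almost everywhere, with a logarithmic margin for deep networks whose activation is not Lipschitz. Square integrability is necessary. In particular, for $\max(0,s)^p$ the kernel limit holds exactly when $p>k+\frac12$. This includes a range in which the empirical kernel is unbounded.

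## 1 Introduction

A physics-informed neural network (PINN) [14] solves an equation $\mathcal Tu=f$ by minimizing the residual at sample points. The neural tangent kernel (NTK) [9] is the main tool for describing its training [16]. In the limit of large width, the residual is expected to obey a linear equation with a fixed kernel.

For the ordinary square loss, this picture has been justified for deep ReLU networks [2, 12]. For PINNs, convergence of training has been proved with one hidden layer: by Gao, Gu and Ng [6] for second-order equations and $\mathrm{ReLU}^3$, by Zhao and Luo [18] for higher-order equations and $\tanh$, and by Lyu [13] for constraints of order $k$ and activations in $C^{k+1,1}_{\rm loc}$. Lyu also treats singular Gram matrices with compatible targets. The positivity and spectrum of limiting kernels, including those of nonsmooth activations, are studied in [8, 10, 11].

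The closest work is that of Gan, Li, Lin and Shi [5]. For deep networks with $\sigma\in C^{k+2}$, they identify the limiting kernel $\mathcal T_x\mathcal T_{x'}K^{\rm NT}$ as the widths grow one after another. Their Theorem 3.5 gives convergence of the trained residual, uniformly in time and space. It assumes that the limiting Gram matrix is invertible and that the parameter gradient is nearly constant on large balls (their Condition 3.4).

In this paper we prove the same conclusion without either hypothesis, and we determine how much regularity it requires. The activation needs essentially only $\sigma^{(k+1)}\in L^2$ with a polynomial weight (Theorem 3.3). If $\sigma^{(k+1)}$ is piecewise Hölder, the kernel itself converges uniformly throughout training (Theorem 3.7). If $\sigma^{(k+1)}\notin L^2_{\rm loc}$, the kernel diverges (Theorem 3.8). Unlike [5], we consider only Gaussian weights.

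Near the threshold, Condition 3.4 of [5] is false, so the usual perturbation of the kernel is unavailable. We instead linearize the values of the network, bound the slope of the loss from below, and pass to the limit in the energy inequality. The last step follows Sandier and Serfaty [15]. We also borrow Taylor arithmetic [7], Gaussian conditioning of the backward pass [2, 17], the path-length argument of lazy training [3], and the control of difference quotients by maximal functions, as in [4].

Section 2 fixes the setting, Section 3 contains the main results, and Section 4 concludes. The appendices treat the smoothness of the limiting kernel and auxiliary estimates.

## 2 Preliminary

### 2.1 Function Spaces and Taylor Polynomials

Fix an integer $k\ge1$. We write $|\cdot|$ for Euclidean and Frobenius norms, $\langle\xi\rangle=1+|\xi|$, and
$$\|f\|_q^2=\int_{\mathbb R}f(s)^2\langle s\rangle^{-2q}\,ds,\qquad q\ge1.$$
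A kernel is of class $C^{k\times k}$ if it has continuous mixed derivatives of order up to $k$ in each argument.

Let $\mathbb A$ be the algebra of real polynomials in $\tau\in\mathbb R^d$ modulo terms of degree above $k$. Write $\xi=\xi_0+\hat\xi$, where $\xi_0$ is the constant term. A function $f$ with $k$ derivatives acts on $\mathbb A$ by
$$f(\xi)=\sum_{j=0}^kf^{(j)}(\xi_0)\,\hat\xi^{\,j}/j!.\tag{1}$$
If $\xi$ is the Taylor polynomial of $z$ and $f,z\in C^k$, then $f(\xi)$ is that of $f\circ z$. Note that $\hat\xi^k\hat\zeta=0$ for all $\xi,\zeta$. The Taylor polynomials of a $C^{k\times k}$ kernel lie in the algebra $\mathbb A\otimes\mathbb A$.

### 2.2 Settings of Neural Network

Let $\mathcal X\subset\mathbb R^d\setminus\{0\}$ be compact. The network has $L$ hidden layers of width $m$:
$$z^1=W^0x,\qquad z^{l+1}=m^{-1/2}W^l\sigma(z^l),\qquad u=z^{L+1}\in\mathbb R .$$
At the initial parameter $\theta_0$, the weights are independent standard Gaussians. Let $\mathcal T=\sum_{|\alpha|\le k}a_\alpha(x)D^\alpha$ have bounded coefficients, and put $v=\mathcal Tu$. Given arbitrary samples $X=(x_1,\dots,x_n)\in\mathcal X^n$ and $Y\in\mathbb R^n$, the loss is
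$$\mathcal L(\theta)=\frac1{2n}|r(\theta)|^2,\qquad r(\theta)=v(X;\theta)-Y .$$
The coefficients need not be continuous, so boundary terms are included by changing them at boundary points. A first-layer bias corresponds to $\mathcal X\subset\{x_d=1\}$.

**Assumption 1.** The activation $\sigma\in C^k(\mathbb R)$ is nonconstant, $\sigma^{(k)}$ is locally absolutely continuous, and a fixed version $\rho$ of $\sigma^{(k+1)}$ is continuous at almost every point.

**Assumption 2.** For some $q$ we have $\|\rho\|_q<\infty$. If $L\ge2$ and $\sigma'$ is unbounded, we also require that
$$\omega(\eta):=\sup_{|h|\le\eta}\|\rho(\cdot+h)-\rho\|_q$$
is $O(|\log\eta|^{-A})$ as $\eta\to0$, for every $A$.

Continuity of translation gives $\omega(\eta)\to0$ in all cases. Under these assumptions $\sigma,\dots,\sigma^{(k)}$ grow polynomially, and $\sigma^{(k)}$ is $\frac12$-Hölder on $[-M,M]$ with a constant polynomial in $M$. Defining $\sigma'(\xi)$ by (1), we have
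$$\sigma(\xi+\zeta)-\sigma(\xi)=\int_0^1\sigma'(\xi+s\zeta)\,\zeta\,ds\qquad(\xi,\zeta\in\mathbb A).\tag{2}$$

Let $Z^l(x)$ be the Taylor polynomial of $z^l$ at $x$. With $F^0=x+\tau$ and $F^l=m^{-1/2}\sigma(Z^l)$,
$$Z^{l+1}=W^lF^l,\qquad U:=Z^{L+1},\qquad v=\ell_x(U),\qquad \ell_x(\xi)=\sum_\alpha\alpha!\,a_\alpha(x)\xi_\alpha .$$
Put $w=(W^L)^\top$. Backpropagation, with entrywise products in $\mathbb A$, reads
$$b^L=w,\qquad c^l=\sigma'(Z^l)\,b^l,\qquad b^l=m^{-1/2}(W^l)^\top c^{l+1},\tag{3}$$
$$\partial U/\partial W^{l-1}_{ij}=m^{-1/2}c^l_iF^{l-1}_j\quad(1\le l\le L),\qquad \partial U/\partial W^L_j=F^L_j .\tag{4}$$
We take (4) as the definition of $\nabla U$. By (2), it is the true derivative whenever $\rho$ is continuous at all preactivations. The empirical kernel is $K_{\mathcal T,\theta}(x,x')=\nabla v(x;\theta)\cdot\nabla v(x';\theta)$.

### 2.3 Training Dynamics

The loss is continuous but need not be locally Lipschitz. We therefore use De Giorgi's formulation of gradient flow [1]. Let
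$$|\partial\mathcal L|(\theta)=\limsup_{\theta'\to\theta}\frac{(\mathcal L(\theta)-\mathcal L(\theta'))_+}{|\theta-\theta'|},$$
and let $\mathcal S$ be its lower semicontinuous envelope. A *gradient flow* is a locally absolutely continuous curve starting at $\theta_0$ such that
$$\mathcal L(\theta_t)+\frac12\int_s^t\big(|\dot\theta|^2+\mathcal S(\theta)^2\big)\le\mathcal L(\theta_s)\qquad(0\le s\le t).\tag{5}$$
Such curves exist (Lemma B.5). If $\mathcal L\in C^1$, then (5) is equivalent to $\dot\theta=-\nabla\mathcal L(\theta)$. Our results hold uniformly over all gradient flows, so uniqueness is not needed.

### 2.4 NTK Theory

Let $K_1^{\rm RF}=K_1^{\rm NT}=x\cdot x'$. For a centered Gaussian field $G$ with covariance $K_l^{\rm RF}$, set
$$K^{\rm RF}_{l+1}=\mathbb E\,\sigma(G(x))\sigma(G(x')),\qquad K^{\rm NT}_{l+1}=K^{\rm RF}_{l+1}+K^{\rm NT}_l\,\mathbb E\,\sigma'(G(x))\sigma'(G(x')).$$
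By Lemma A.2, $K_l^{\rm RF}$ and $K^{\rm NT}_{L+1}$ are of class $C^{k\times k}$ away from the origin. Denote their Taylor polynomials by $\Sigma^l$ and $\Theta$, and put
$$K_{\mathcal T}=\mathcal T_x\mathcal T_{x'}K^{\rm NT}_{L+1}=(\ell_x\otimes\ell_{x'})\Theta,\qquad \mathbf K=K_{\mathcal T}(X,X).$$
The kernel gradient flow is
$$\partial_t\tilde v_t(x)=-\tfrac1nK_{\mathcal T}(x,X)(\tilde v_t(X)-Y),\qquad\tilde v_0=v(\cdot;\theta_0).\tag{6}$$

**Conventions.** Constants $C,c>0$ do not depend on $m$, and $\Lambda$ denotes a quantity of the form $C(\log m)^C$. They may change from line to line. A bound $m^{o(1)}$ means a bound $m^\varepsilon$ for each $\varepsilon>0$. An event has *overwhelming probability* if it fails with probability $O(m^{-A})$ for every $A$, uniformly in the inputs. Quantities without a parameter argument are evaluated at $\theta_0$, and $\delta$ denotes the increment from $\theta_0$ to $\theta_0+\Delta$.

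## 3 Main Results

Assumptions 1 and 2 are in force in Sections 3.1 and 3.2.

### 3.1 Convergence at initialization

**Theorem 3.1.** For all $x,x'\in\mathcal X$, $K_{\mathcal T,\theta_0}(x,x')\to K_{\mathcal T}(x,x')$ in probability as $m\to\infty$.

The gradient can be unbounded in $x$, so our uniform estimates concern a regularized version of it. Put $\eta=\exp(-\sqrt{\log m})$, and let $g$ be the convolution of $\rho$ with a standard mollifier supported in $[-\eta,\eta]$. Then
$$\|g-\rho\|_q\le\omega(\eta),\qquad |g(s)|+|g'(s)|\le m^{o(1)}\langle s\rangle^q .$$
Let $\psi(\xi)$ be $\sigma'(\xi)$ with $\rho$ replaced by $g$. Using $\psi$ in (3) and (4) defines $\bar b^l$, $\bar c^l$ and the regularized gradient $J(x)$.

**Lemma 3.2.** Fix $p,\varepsilon>0$. With overwhelming probability, the following hold for all $x,x'\in\mathcal X$ and $l\le L$.

1. $\max_i|Z^l_i|\le2\log m$, $|F^l|\le C$, $\max_i|\bar b^l_i|\le m^{o(1)}$ and $|\bar c^l|\le C\sqrt m$.
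2. For every interval $I$ with $|I|\ge m^{-1/2}$,
$$\sum_{i:\,z_i^l\in I}\langle\bar b^l_i\rangle^2\langle Z^l_i\rangle^p\le Cm|I| .$$
3. $\big|\sum J(x)\otimes J(x')-\Theta(x,x')\big|\le\varepsilon$, where the sum runs over all weights.

*Proof.* First fix $x,x'$ and an interval $I$ of length $m^{-1/2}$. Lemma B.1 bounds $Z^l$ and $F^l$. We use the notation of Lemma B.2. Each coefficient of $\bar b^l$ is a finite sum of chains with $N(D^j)\le m^{o(1)}$. Markov's inequality with high moments gives $|\bar b^l_i|\le m^{o(1)}$ and, for $l<L$, $|P^l\bar b^l|\le m^{o(1)}$. In particular $|\bar c^l|\le m^{1/2+o(1)}$. For $l<L$,
$$\bar b^l=\tilde b^l+P^l(\bar b^l-\tilde b^l),\qquad\tilde b^l:=m^{-1/2}(\tilde W^l)^\top\bar c^{l+1}.$$
Given $\mathcal F$ and $\bar c^{l+1}$, the pairs $(\tilde b_i^l(x),\tilde b_i^l(x'))$ are i.i.d. centered Gaussians with covariance kernel
$$\Gamma^{l+1}(x,x')=\frac1m\sum_j\bar c^{l+1}_j(x)\otimes\bar c^{l+1}_j(x').$$
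Since $P^l$ has bounded rank, $|\bar b^l-\tilde b^l|\le m^{o(1)}$. For $l=L$ take $\tilde b^L=w$ and $\Gamma^{L+1}=1$.

The Marcinkiewicz–Zygmund inequality, applied conditionally, gives
$$\Gamma^l=\Gamma^{l+1}\cdot\frac1m\sum_i\psi(Z^l_i(x))\otimes\psi(Z_i^l(x'))+O(m^{-1/2+o(1)}).$$
By the same inequality and Lemmas A.1, A.2 and B.1, the average is within any fixed distance of $\dot\Sigma^l$ with overwhelming probability. Hence $\Gamma^l$ approximates $\prod_{j=l}^L\dot\Sigma^j$, and $|\bar c^l|\le C\sqrt m$. The sum in part 3 equals $\sum_{l=1}^{L+1}\hat\Sigma^l\Gamma^l$, so part 3 follows from (12).

For part 2, condition on the preceding layers. By Lemma A.1, $\sum_{z_i^l\in I}\langle Z_i^l\rangle^p$ has mean at most $C\sqrt m$. Truncating at $|Z_i^l|\le\log m$ and applying Bernstein's inequality, we find that it is at most $C\sqrt m$ with overwhelming probability. Now insert the factors $\langle\tilde b_i^l\rangle^2$ and condition on $\mathcal F$ and $\bar c^{l+1}$. The mean is at most $C\sqrt m$, and the fluctuation is at most $m^{1/4+o(1)}$. Passing from $\tilde b^l$ to $\bar b^l$ costs a factor $2$ and an additive term $m^{o(1)}$.

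Finally, when all $\|W^l\|_{\rm op}\le3\sqrt m$, the maps $Z^l,F^l,\bar b^l,\bar c^l$ are Hölder in $x$ with a fixed exponent and constant at most $m^C$. Take a union bound over a sufficiently fine net of $\mathcal X^2$ of polynomial size, and over a partition of $[-3\log m,3\log m]$ into intervals of length at most $m^{-1/2}$. This gives the statements for all inputs and intervals. ∎

*Proof of Theorem 3.1.* Lemma B.2(b) gives $m^{-1/2}|c^l-\bar c^l|=O_P(\omega(\eta))$ at each fixed input. Thus $|\nabla U(x)-J(x)|\to0$ in probability, and Lemma 3.2(3) applies. ∎

### 3.2 Convergence in training

**Theorem 3.3 (NTK training dynamics).** Under Assumptions 1 and 2, for every $L$, $d$, $\mathcal T$, $X$ and $Y$,
$$\sup_{t\ge0}\ \sup_{x\in\mathcal X}|v(x;\theta_t)-\tilde v_t(x)|\longrightarrow0$$
in probability as $m\to\infty$, uniformly over all gradient flows. The matrix $\mathbf K$ may be singular.

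The proof has three ingredients. The first is a linearization of the values of the network.

**Proposition 3.4.** For every $R$, in probability,
$$\sup_{x\in\mathcal X}\ \sup_{|\Delta|\le R}|U(x;\theta_0+\Delta)-U(x;\theta_0)-J(x)\cdot\Delta|\to0 .$$

*Proof.* Work on the events of Lemmas 3.2 and B.1. Define $E^l=\sigma(Z^l+\delta Z^l)-\sigma(Z^l)-\psi(Z^l)\delta Z^l$. Then
$$\delta Z^{l+1}=W^l\delta F^l+\Delta^l(F^l+\delta F^l),\qquad\sqrt m\,\delta F^l=\psi(Z^l)\delta Z^l+E^l .\tag{7}$$
Substituting from the last layer down gives
$$\delta U-J\cdot\Delta=\frac1{\sqrt m}\sum_{l=1}^L\bar b^l\cdot E^l+\frac1{\sqrt m}\sum_{l=2}^L\bar c^l\cdot\Delta^{l-1}\delta F^{l-1}+\Delta^L\delta F^L .$$
By Lemma B.4, the last two terms are at most $\Lambda m^{-1/3}$.

Fix $l,i$ and write $\xi=Z_i^l$, $\zeta=\delta Z^l_i$, $s=\xi_0$ and $h=\zeta_0$. Put $g_j=\sigma^{(j+1)}$ for $j<k$ and $g_k=g$. Since $\hat\xi^k\hat\zeta=0$,
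$$\begin{aligned}E^l_i={}&\sum_{j=0}^k\big[\sigma^{(j)}(s+h)-\sigma^{(j)}(s)-g_j(s)h\big]\frac{\hat\xi^j}{j!}+\sum_{j=1}^k\big[\sigma^{(j)}(s+h)-\sigma^{(j)}(s)\big]\frac{\hat\xi^{j-1}\hat\zeta}{(j-1)!}\\&+\sum_{j=2}^k\sigma^{(j)}(s+h)\frac{(\hat\xi+\hat\zeta)^j-\hat\xi^j-j\hat\xi^{j-1}\hat\zeta}{j!}.\end{aligned}$$
The last sum involves only the part $\zeta^<$ of degree below $k$. With $\kappa_i^l$ as in Lemma B.4, it follows that
$$E^l_i=\frac{\hat\xi^k}{k!}\int_s^{s+h}(\rho-g)+m^{o(1)}\,O\big(\kappa^l_i|\zeta|+|\zeta^<|^2\big).$$
By Lemma B.4 and the Cauchy–Schwarz inequality, the error terms sum to at most $m^{1/3+o(1)}$. They contribute at most $m^{-1/6+o(1)}$ to $\delta U$.

For the integrals, apply Lemma B.3 with $f=|\rho-g|\langle\cdot\rangle^{-q}$ and weights $p_i=\langle\bar b_i^l\rangle\langle Z_i^l\rangle^{k+q}$. Its hypothesis is Lemma 3.2(2). The resulting contribution is at most $C\omega(\eta)\langle\delta z^l\rangle^{q+1}$. If $L=1$ or $\sigma'$ is bounded, then $|\delta z^l|\le C$. Otherwise $|\delta z^l|\le\Lambda$, and $\omega(\eta)$ decays faster than every power of $1/\log m$. In both cases the bound tends to zero. ∎

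The second ingredient says that every linear relation of the limit holds exactly in every finite network. Let $\mathbf Z^l$ be the real matrix with rows $(Z_i^l(x_1),\dots,Z^l_i(x_n))\in\mathbb A^n$, and define $\mathbf F^l$ and $\mathbf c^l$ likewise. Let $V_l\subset\mathbb A^n$ be the range of the covariance matrix $\Sigma^l(X,X)$.

**Lemma 3.5.** We have $\sigma(V_l)\subset V_{l+1}$. For every $m$ and $\theta$, the rows of $\mathbf F^{l-1}(\theta)$ and $\mathbf Z^l(\theta)$ lie in $V_l$, and $v(X;\theta)$ lies in the range of $\mathbf K$.

*Proof.* Let $\xi$ be centered Gaussian with covariance $\Sigma^l(X,X)$, so that its support is $V_l$. If $\nu\perp V_{l+1}$, then $\mathbb E(\nu\cdot\sigma(\xi))^2=0$. By continuity $\nu\cdot\sigma$ vanishes on $V_l$, which proves the first claim. The rows of $\mathbf F^0$ span $V_1$, so the second claim follows by induction.

Each summand in (12) is a limit of Gram kernels, hence positive semidefinite. If $\mathbf K\nu=0$, the functional $\sum_j\nu_j\ell_{x_j}$ therefore has variance zero under $\Sigma^{L+1}(X,X)$. It vanishes on $V_{L+1}$, so $\nu\cdot v(X;\theta)=0$. ∎

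From now on we replace $Y$ by its projection onto the range of $\mathbf K$. By Lemma 3.5 this changes $\mathcal L$ by a constant. It leaves (6) unchanged because $K_{\mathcal T}$ is positive semidefinite. Thus $r(\theta)$ always lies in the range of $\mathbf K$. If $\mathbf K=0$, both flows are constant. Otherwise let $\lambda$ be the least positive eigenvalue of $\mathbf K$.

The third ingredient is a lower bound on the slope. We build a descent direction that freezes the neurons near singularities of $\rho$.

**Proposition 3.6.** For all $R,\varepsilon_0>0$, with probability tending to one,
$$\mathcal S(\theta)\ge\frac{1-\varepsilon_0}{n}\sqrt{r(\theta)^\top\mathbf K\,r(\theta)}\qquad\text{whenever }|\theta-\theta_0|<R .$$

*Proof.* Fix a unit vector $\nu\in\mathbb R^n$ and $\varepsilon>0$. Let $e=(e^0,\dots,e^L)=\nabla(\nu\cdot v(X;\theta_0))$. By Theorem 3.1, $|e|^2\to\nu^\top\mathbf K\nu$ and $\nabla v(X)\,e\to\mathbf K\nu$ in probability.

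We claim the following for large $m$, with probability at least $1-C\varepsilon$. For every $\theta$ in the ball and every sufficiently small $h>0$, there is $\theta'$ with
$$|\theta'-\theta-he|\le C\varepsilon h,\qquad|v(X;\theta')-v(X;\theta)-h\mathbf K\nu|\le C\varepsilon h,\tag{8}$$
where $C$ does not depend on $\varepsilon$.

*Step 1: tangent vectors at initialization.* We shall choose compact sets $Q_l\subset\mathbb A^n$, independent of $m$, consisting of continuity points of $\sigma'$. Put $B^1=e^0\mathbf F^0$. Obtain $T^l$ from $B^l$ by setting to zero the rows with $\mathbf Z^l_i\notin Q_l$, and let
$$B^{l+1}=m^{-1/2}W^l\big(\sigma'(\mathbf Z^l)T^l\big)+e^l\mathbf F^l .$$
The rows of $B^l$ lie in $V_l$. Indeed, at a point of $Q_l\cap V_l$, the derivative of $\sigma$ maps $V_l$ into $V_{l+1}$ by Lemma 3.5.

Suppose $Q_1,\dots,Q_{l-1}$ are fixed and $l\le L$. Write $B_I^l$ for the rows of $B^l$ indexed by $I$. We show that $|B^l|=O_P(1)$ and that, for every $\varepsilon'>0$,
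$$\lim_{\gamma\to0}\limsup_{m\to\infty}\mathbb P\Big(\max_{\#I\le\gamma m}|B^l_I|>\varepsilon'\Big)=0.\tag{9}$$
By (4), $B^l$ is the image of $m^{-1/2}(\mathbf c^1,\dots,\mathbf c^l)$ under a linear map that does not depend on $w$. Since $\sigma'$ is bounded on each $Q_j$, this map has bounded norm with overwhelming probability. Recompute the $\mathbf c^j$ with the truncated multiplier $\varphi_M$ of Lemma B.2(b). For large $M$, this changes $B^l$ by an arbitrarily small amount in probability.

The modified array has the form $m^{-1/2}\mathcal Mw$, where $\mathcal M$ is independent of $w$ and $\|\mathcal M\|_{\rm op}\le C_M$ with overwhelming probability. Given $\mathcal M$, the entries of $\mathcal Mw$ are Gaussian with bounded variance. Thus
$$\max_{\#I\le\gamma m}\frac1m|(\mathcal Mw)_I|^2\le\sqrt\gamma\,\Big(\frac1m\sum_i|(\mathcal Mw)_i|^4\Big)^{1/2}=\sqrt\gamma\;O_P(1),$$
which proves (9).

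Choose $\gamma$ so that the upper limit in (9), with $\varepsilon'=\varepsilon$, is below $\varepsilon$. Let $Q_l$ consist of the points of a large closed ball whose constant terms lie in a compact set $\mathcal C$ of continuity points of $\rho$. The preactivations have bounded conditional densities. By inner regularity we can therefore choose the ball and $\mathcal C$ so that each row misses $Q_l$ with conditional probability at most $\gamma/2$. Then, for large $m$,
$$|B^l-T^l|\le\varepsilon\quad\text{with probability at least }1-2\varepsilon .\tag{10}$$
Telescoping with (3) gives
$$B^{L+1}=\nabla U(X)\,e-m^{-1/2}\sum_{l=1}^L\mathbf c^l\cdot(B^l-T^l).$$
We have $|\mathbf c^l|\le C\sqrt m$ with probability tending to one, by Lemmas 3.2 and B.2(b). Hence the last term is at most $C\varepsilon$.

*Step 2: realizing these vectors at $\theta$.* All $o_P(1)$ terms below are uniform in $\theta$ and in sufficiently small $h$. Obtain $\tilde T^l$ from $T^l$ by also setting to zero the rows with $|\mathbf Z^l_i(\theta)-\mathbf Z^l_i|>m^{-1/4}$. By Lemma B.4 there are at most $\Lambda m^{5/6}$ such rows, so $|\tilde T^l-T^l|=o_P(1)$ by (9). Prescribe
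$$\mathbf Z'^l=\mathbf Z^l(\theta)+h\tilde T^l,\qquad\mathbf F'^l=m^{-1/2}\sigma(\mathbf Z'^l),\qquad\mathbf F'^0=\mathbf F^0 .$$
By compactness, $\sigma'(\xi')-\sigma'(\xi)\to0$ as $|\xi'-\xi|\to0$, uniformly in $\xi\in Q_l$. So (2) gives
$$\mathbf F'^l-\mathbf F^l(\theta)=hm^{-1/2}\big(\sigma'(\mathbf Z^l)T^l+o_P(1)\big).\tag{11}$$
For $0\le l<L$, define the defect
$$\Xi^l=\mathbf Z'^{l+1}-(W^l(\theta)+he^l)\mathbf F'^l .$$
By (11) and Lemma B.4, $\Xi^l=h(T^{l+1}-B^{l+1}+o_P(1))$. Hence $|\Xi^l|\le2\varepsilon h$ by (10).

The rows of $\Xi^l$ and $\mathbf F'^l$ lie in $V_{l+1}$, and $(\mathbf F'^l)^\top\mathbf F'^l=\Sigma^{l+1}(X,X)+o_P(1)$. Consequently $\mathbf F'^l$ has row space exactly $V_{l+1}$, and its pseudoinverse $(\mathbf F'^l)^+$ is bounded independently of $\varepsilon$. Define $\theta'$ by
$$W'^l=W^l(\theta)+he^l+\Xi^l(\mathbf F'^l)^+\quad(l<L),\qquad W'^L=W^L(\theta)+he^L .$$
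Then $W'^l\mathbf F'^l=\mathbf Z'^{l+1}$ for $l<L$, so $\theta'$ has the prescribed preactivations. By (11), $U(X;\theta')-U(X;\theta)=h(B^{L+1}+o_P(1))$. This proves (8).

*Step 3: the slope.* Apply (8) to each $\nu$ in a finite $\varepsilon_1$-net of the unit sphere, with $\varepsilon\le\varepsilon_1$ as small as we wish. If $r=r(\theta)\neq0$, put $\hat r=r/|r|$ and choose $\nu$ within $\varepsilon_1$ of $-\hat r$. Letting $h\to0$ gives
$$|\partial\mathcal L|(\theta)\ge\frac{|r|}n\cdot\frac{\hat r^\top\mathbf K\hat r-C\varepsilon_1}{\sqrt{\hat r^\top\mathbf K\hat r}+C\varepsilon_1}.$$
Since $\hat r^\top\mathbf K\hat r\ge\lambda$, a small $\varepsilon_1$ yields the asserted bound for $|\partial\mathcal L|$. The bound is continuous in $\theta$, so it also holds for $\mathcal S$. ∎

*Proof of Theorem 3.3.* The vector $v(X;\theta_0)$ is conditionally Gaussian with bounded covariance. Discarding an event of arbitrarily small probability, we may assume $\mathcal L(\theta_0)\le M$. Put $\mu=\lambda/(2n)$ and fix $R>2\sqrt{M/\mu}$. Proposition 3.6 gives $\mathcal S^2\ge\mu\mathcal L$ on the ball of radius $R$. By Lemma B.6, every gradient flow stays in this ball, and $\int_t^\infty|\dot\theta|\le Re^{-\mu t/4}$.

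Let $\mathbf J$ have rows $\ell_{x_j}J(x_j)$. Put $r_0=r(\theta_0)$ and $\mathcal L^{\rm lin}(\Delta)=|r_0+\mathbf J\Delta|^2/(2n)$. Lemma 3.2 and Propositions 3.4 and 3.6 show that, uniformly on the ball,
$$\mathcal L=\mathcal L^{\rm lin}+o_P(1),\qquad\mathcal S^2\ge|\nabla\mathcal L^{\rm lin}|^2-o_P(1).$$
Fix $t_*$ and write $\Delta_t=\theta_t-\theta_0$. The chain rule for $\mathcal L^{\rm lin}$ and (5) give
$$\frac12\int_0^{t_*}|\dot\Delta+\nabla\mathcal L^{\rm lin}(\Delta)|^2=\frac12\int_0^{t_*}\big(|\dot\Delta|^2+|\nabla\mathcal L^{\rm lin}(\Delta)|^2\big)+\mathcal L^{\rm lin}(\Delta_{t_*})-\mathcal L^{\rm lin}(0)\le o_P(1).$$
The gradient flow of $\mathcal L^{\rm lin}$ is
$$\Delta^{\rm lin}_t=-\frac1n\mathbf J^\top\int_0^te^{-s\mathbf J\mathbf J^\top/n}r_0\,ds .$$
Since $\mathcal L^{\rm lin}$ is convex, $|\Delta_t-\Delta_t^{\rm lin}|\le\int_0^t|\dot\Delta+\nabla\mathcal L^{\rm lin}(\Delta)|=o_P(1)$ for $t\le t_*$. Proposition 3.4 and Lemma 3.2(3) now give, uniformly in $x$ and $t\le t_*$,
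$$v(x;\theta_t)=v(x;\theta_0)-\frac1nK_{\mathcal T}(x,X)\int_0^te^{-s\mathbf K/n}r_0\,ds+o_P(1)=\tilde v_t(x)+o_P(1).$$

For $t\ge t_*$, Proposition 3.4 gives $|v(x;\theta_t)-v(x;\theta_{t_*})|\le Ce^{-\mu t_*/4}+o_P(1)$. Also $|\tilde v_t(x)-\tilde v_{t_*}(x)|\le Ce^{-\lambda t_*/n}$, because $r_0$ lies in the range of $\mathbf K$. Let $m\to\infty$ and then $t_*\to\infty$. ∎

With somewhat more regularity, the kernel converges uniformly too. The next hypothesis covers $C^{k+2}$ activations with polynomially bounded derivatives, as well as $\mathrm{ReLU}^{k+1}$. It implies Assumption 2.

**Theorem 3.7.** Suppose there are a finite set $\mathcal N$ and $\gamma\in(0,1]$ such that $|\rho(s)-\rho(t)|\le C|s-t|^\gamma\langle s\rangle^C$ whenever $0\le t-s\le1$ and $[s,t]\cap\mathcal N=\emptyset$. Then, for every $R$, in probability,
$$\sup_{|\Delta|\le R}\sup_x|\nabla v(x;\theta_0+\Delta)-\nabla v(x;\theta_0)|\to0,\qquad\sup_{t\ge0}\sup_{x,x'}|K_{\mathcal T,\theta_t}(x,x')-K_{\mathcal T}(x,x')|\to0 .$$

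*Proof.* Let $\theta=\theta_0+\Delta$. As $\rho$ is polynomially bounded, Lemma B.4 gives $|\delta Z^l|\le\Lambda$. Thus $|\sigma'(Z^l_i(\theta))|+|\psi(Z^l_i)|\le\Lambda$. Split the neurons into those with $|\delta Z_i^l|>\eta$, those with $\operatorname{dist}(z_i^l,\mathcal N)\le2\eta$, and the rest. The first group has at most $\Lambda\eta^{-2}=m^{o(1)}$ members. By Lemma 3.2,
$$\sum_i|\sigma'(Z_i^l(\theta))-\psi(Z^l_i)|^2|\bar b^l_i|^2\le m^{o(1)}+\Lambda m\eta+\Lambda m\eta^{2\gamma}.$$
Therefore
$$|c^l(\theta)-\bar c^l|\le\Lambda|b^l(\theta)-\bar b^l|+\Lambda\sqrt m\,\eta^{\gamma/2},\qquad|b^l(\theta)-\bar b^l|\le4|c^{l+1}(\theta)-\bar c^{l+1}|+C,$$
and $|b^L(\theta)-\bar b^L|\le R$. Since $\Lambda\eta^{\gamma/2}\to0$, downward induction and (4) give $|\nabla U(x;\theta)-J(x)|\to0$ uniformly. Both claims follow from this, Lemma 3.2(3), and the confinement of the flow to a ball. ∎

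**Remark.** If $\sigma\in C^{k+2}$ has polynomially bounded derivatives, as in [5], then $\mathcal X$ may contain the origin. Take $g=\rho$ and let the $Q_l$ be balls. Then $\rho-g=0$ and $\sigma'$ is locally Lipschitz on $\mathbb A$. Lemma A.1 and Lemma 3.2(2), which rely on a lower bound for the variance, are no longer needed.

### 3.3 Sharpness of the regularity

Let $\pi_x(\xi)=\sum_{|\alpha|=k}a_\alpha(x)\xi^\alpha$ be the principal symbol. Call $x$ *nondegenerate* if $\pi_x$ does not vanish identically on $x^\perp$. This holds for elliptic operators of order $k$ when $d\ge2$. With a first-layer bias, it holds wherever $\mathcal T$ has order $k$.

**Theorem 3.8.** Suppose that Assumption 1 holds, $\sigma^{(k)}$ is polynomially bounded, and $\rho\notin L^2_{\rm loc}$. Let $x\in\mathcal X$ be nondegenerate. For every depth:

1. $K_{\mathcal T,\theta_0}(x,x)\to\infty$ in probability.
2. Suppose also that $|\sigma^{(k)}(s)-\sigma^{(k)}(t)|\le C|s-t|^\gamma(\langle s\rangle+\langle t\rangle)^C$ for some $\gamma\in(0,1]$. If the network is trained on the single sample $(x,y)$, then $v(x;\theta_t)\to y$ in probability for every $t>0$.

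For $y\ne0$, part 2 rules out approximation by (6) with any finite kernel $K$, since that flow only multiplies the initial residual by $e^{-tK(x,x)}$.

*Proof.* Under the Gaussian law with covariance $\Sigma^l(x,x)$, let $z$ and $\nabla z$ be the coefficients of degree zero and one. By induction, the component of $\nabla z$ in $x^\perp$ is independent of $(z,x\cdot\nabla z)$ and has covariance $\gamma_lI$. Here $\gamma_1=1$ and $\gamma_{l+1}=\gamma_l\,\mathbb E\sigma'(z)^2>0$. The restriction of $\pi_x$ to any translate of $x^\perp$ is a nonzero polynomial. Hence $\pi_x(\nabla z)\neq0$ almost surely, conditionally on any value of $z$.

Choose $s_0$ such that $\rho$ is square integrable on no neighborhood of $s_0$. Gaussian conditional laws depend continuously on the covariance and the conditioning value. So there are $c,M>0$ and a bounded open interval $I\ni s_0$ such that
$$\mathbb P\big(|\pi_x(\nabla z)|>c,\ |Z|<M\mid z=s\big)\ge c$$
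for all $s\in I$ and all covariances of $Z$ near $\Sigma^L(x,x)$.

Let $f$ be the unit vector along the constant terms of $F^{L-1}(x)$, and put $\zeta=f\cdot F^{L-1}(x)$. By Lemma B.1, $|\zeta|\le C$ and $\zeta_0\ge c$. For a compact set $\mathcal C\subset I$ of continuity points of $\rho$, define
$$d_i=m^{-1/2}w_i\,\ell_x\big(\sigma'(Z_i^L)\zeta\big)\,\mathbf 1\{|w_i|\le1,\ |Z_i^L|\le M,\ z^L_i\in\mathcal C\}.$$
Without the indicator, this is the derivative of $v$ as row $i$ of $W^{L-1}$ moves along $f$. Hence $K_{\mathcal T,\theta_0}(x,x)\ge\sum_id_i^2$.

On $|Z|\le M$ we have $\ell_x(\sigma'(Z)\zeta)=\zeta_0\rho(z)\pi_x(\nabla z)+O(1)$. The variables $md_i^2$ are thus bounded and conditionally i.i.d., with mean at least $c\int_{\mathcal C}(c|\rho|-C)_+^2$. Enlarging $\mathcal C$ makes this integral arbitrarily large. For any $A$, we can therefore arrange $\sum_id_i^2\ge A^2$ with probability tending to one. This proves part 1.

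For part 2, repeat the induction of Lemma B.4 at the point $x$. The Hölder bound gives $|\kappa^l|^2\le\Lambda m^{1-\gamma}$, and hence $|\delta Z^l|+\sqrt m|\delta F^l|\le\Lambda m^{(1-\gamma)/2}$ for $|\Delta|\le1$. Set $d_i=0$ also for the $o(m)$ indices with $|\delta Z_i^L|+|\delta w_i|>m^{-\gamma/4}$. This changes $\sum_id_i^2$ by $o(1)$.

At $\theta_0+\Delta$, move each row $i$ of $W^{L-1}$ by $\pm hd_if$. As in (11), $v$ changes by $\pm h(\sum_id_i^2+o(1))$ for small $h$. Hence $\mathcal S\ge A|r|/2$ on the open unit ball. For large $A$, Lemma B.6 gives $\mathcal L(\theta_t)\le e^{-A^2t/4}\mathcal L(\theta_0)$ outside an event of small probability. Since $A$ is arbitrary, the claim follows. ∎

**Corollary 3.9.** Let $\sigma(s)=\max(0,s)^p$ with $p>k$, and suppose that $\mathcal X$ contains a nondegenerate point. At any depth, training converges to a kernel gradient flow for all data sets if and only if $p>k+\frac12$.

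*Proof.* Here $\rho(s)=c\,s^{p-k-1}\mathbf 1_{s>0}$. If $p>k+\frac12$, then $\omega(\eta)=O(\eta^a)$ for some $a>0$ and large $q$, so Theorem 3.3 applies. Otherwise Theorem 3.8 applies with $\gamma=p-k$. ∎

**Remark.** Let $k+\frac12<p<k+1$, $L=1$, $d\ge2$ and $\mathcal T=\partial_1^k$, and let $\mathcal X$ have nonempty interior. With probability tending to one, some hyperplane $W_i^0x=0$ crosses this interior, and $|\nabla v(x;\theta_0)|\to\infty$ as $W^0_ix\downarrow0$. Thus uniform convergence of the kernel and Condition 3.4 of [5] both fail, while Theorem 3.3 holds.

## 4 Conclusion

The kernel description of deep physics-informed networks needs neither a stable gradient nor an invertible Gram matrix. Its threshold is the square integrability of $\sigma^{(k+1)}$. Our results concern Gaussian weights and a fixed data set, and they give no rate in the width. We do not know whether the logarithmic margin in Assumption 2 can be removed for deep networks with unbounded $\sigma'$.

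## A Smoothness of the NTK

Consider centered Gaussian vectors of bounded dimension, some of whose blocks lie in $\mathbb A$. Call the covariance *admissible* if its norm is at most $C_0$ and the constant term of each such block has variance at least $1/C_0$. Here $C_0$ is a fixed large constant.

**Lemma A.1.** If $\xi$ has admissible covariance and $\xi_0$ is one of these constant terms, then $\mathbb E[f(\xi_0)^2\langle\xi\rangle^p]\le C_p\|f\|_q^2$.

*Proof.* We have $\mathbb E[\langle\xi\rangle^p\mid\xi_0=s]\le C\langle s\rangle^p$, and the density of $\xi_0$ is at most $Ce^{-s^2/C}$. ∎

Let $\Sigma^1(x,x')=\sum_jF^0_j(x)\otimes F_j^0(x')$. For a centered Gaussian pair $(\xi,\xi')$ with covariance given by $\Sigma^l$ at $x,x'$, define
$$\Sigma^{l+1}=\mathbb E\,\sigma(\xi)\otimes\sigma(\xi'),\qquad\dot\Sigma^l=\mathbb E\,\sigma'(\xi)\otimes\sigma'(\xi'),\qquad\Theta=\sum_{l=1}^{L+1}\Sigma^l\prod_{j=l}^L\dot\Sigma^j .\tag{12}$$
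The first expectation is continuous in the covariance, by dominated convergence. Since $x\ne0$ and $\sigma\not\equiv0$, induction gives $K_l^{\rm RF}(x,x)>0$. These covariances are therefore admissible on compact sets avoiding the origin.

**Lemma A.2.** Under Assumptions 1 and 2, the second expectation in (12) is continuous on admissible covariances. The kernels $K^{\rm RF}_l$ and $K^{\rm NT}_{L+1}$ are $C^{k\times k}$ on $(\mathbb R^d\setminus\{0\})^2$, with Taylor polynomials $\Sigma^l$ and $\Theta$.

*Proof.* Approximate $\rho$ in $\|\cdot\|_q$ by continuous functions of compact support. The corresponding expectations are continuous, and they converge uniformly by Lemma A.1. This proves the first claim.

Suppose next that $\sigma$ is smooth with polynomially bounded derivatives. A Gaussian field $G$ with smooth covariance is a smooth map into $L^p$ for every finite $p$. So are $\sigma(G)$ and $\sigma'(G)$. Differentiating under the expectation proves the second claim by induction on $l$.

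In general, mollify $\sigma$. The derivatives up to order $k$ converge locally uniformly under a common polynomial bound, and the next derivative converges in $\|\cdot\|_q$. By Lemma A.1, the first claim and induction, all quantities in (12) converge locally uniformly. Hence the scalar kernels converge together with the required derivatives. ∎

## B Auxiliary results

The first lemma uses only Assumption 1 and polynomial growth of $\sigma^{(k)}$. Put $\hat\Sigma^l(x,x')=\sum_jF_j^{l-1}(x)\otimes F_j^{l-1}(x')$.

**Lemma B.1.** Fix $x,x'$ and $\varepsilon>0$. With overwhelming probability, $\|W^l\|_{\rm op}\le3\sqrt m$, $|\hat\Sigma^l-\Sigma^l|\le\varepsilon$ and $\max_i|Z^l_i|\le\log m$ for all $l$.

*Proof.* The first bound is the standard estimate for Gaussian matrices. Given $W^0,\dots,W^{l-2}$, the $Z^l_i$ are i.i.d. Gaussian with covariance $\hat\Sigma^l$, and $\hat\Sigma^1=\Sigma^1$. When $\hat\Sigma^l$ is bounded, Gaussian tails give the third bound. The Marcinkiewicz–Zygmund inequality then places $\hat\Sigma^{l+1}$ within $m^{-1/2+o(1)}$ of its conditional mean. This mean is a continuous function of $\hat\Sigma^l$, which closes the induction. ∎

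Now fix at most $n+1$ inputs. For $0\le l<L$, let $P^l$ be the orthogonal projection onto the span of the real coefficient vectors of $F^l$ at these inputs. Its rank is bounded. Let $\mathcal F$ be generated by $W^0$ and the $W^lP^l$, so that $Z^1,\dots,Z^L$ are $\mathcal F$-measurable at these inputs. With independent copies $\check W^l$ of $W^l$, set $\tilde W^l=W^l(I-P^l)+\check W^lP^l$. Then
$$W^l=W^lP^l+\tilde W^l(I-P^l).$$
Conditioning layer by layer shows that $\tilde W^1,\dots,\tilde W^{L-1},w$ are standard Gaussian and independent of each other and of $\mathcal F$.

Given $\mathcal F$-measurable real diagonal matrices $D^l$, the associated *chain* is $\beta^L=w$, $\beta^l=m^{-1/2}(W^l)^\top D^{l+1}\beta^{l+1}$. Put
$$N(D^l)^2=\frac1m\sum_i(D^l_{ii})^2\big(1+|W_i^{l-1}P^{l-1}|^2\big).$$

**Lemma B.2.** (a) For every $\mathcal F$-measurable vector $\nu$ and $p\ge2$,
$$\mathbb E\big[|\nu\cdot\beta^l|^p\mid\mathcal F\big]^{1/p}\le C_p|\nu|\prod_{j>l}N(D^j).$$
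(b) Let $c^l_\varphi$ be computed by (3) with a map $\varphi:\mathbb A\to\mathbb A$ in place of $\sigma'$. Suppose that $\mathbb E[|\sigma'(\xi)-\varphi(\xi)|^2\langle\chi\rangle^2]\le\varepsilon^2\le1$ for all admissible Gaussian pairs $(\xi,\chi)$, with $\xi\in\mathbb A$ and $\chi$ a real vector. Then $m^{-1/2}|c^l-c^l_\varphi|=O_P(\varepsilon)$, uniformly in $\varphi$.

For $\varphi=\psi$ one may take $\varepsilon=C\omega(\eta)$. For $\varphi_M(\xi)=\sigma'(\xi)\mathbf 1\{|\xi|\le M,\ |\rho(\xi_0)|\le M\}$ one may take $\varepsilon\to0$ as $M\to\infty$.

*Proof.* (a) The case $l=L$ is a Gaussian moment bound. For $l<L$,
$$\nu\cdot\beta^l=(m^{-1/2}D^{l+1}W^l\nu)\cdot\beta^{l+1}.$$
The two factors are independent given $\mathcal F$. By the decomposition of $W^l$, the length of the first has conditional $L^p$ norm at most $C_pN(D^{l+1})|\nu|$. Downward induction finishes the proof.

(b) By (a), $\mathbb E[|D^l\beta^l|^2\mid\mathcal F]\le Cm\prod_{j\ge l}N(D^j)^2$. Each coefficient of $c^l-c^l_\varphi$ is a finite sum of vectors $D^l\beta^l$ in which one diagonal factor comes from $\sigma'-\varphi$ and the others from $\sigma'$ or $\varphi$. Given the preceding layers, $Z_i^j$ and the coordinates of $W_i^{j-1}P^{j-1}$ in the range of $P^{j-1}$ form a Gaussian pair, which is admissible by Lemma B.1. The conditional mean of $N(D^j)^2$ is thus at most $C\varepsilon^2$ for the distinguished factor. For the others it is at most $C$, by Lemma A.1. Markov's inequality gives the claim. The two examples follow from Lemma A.1 and the bound $|\sigma'(\xi)|\le C(1+|\rho(\xi_0)|)\langle\xi\rangle^C$. ∎

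**Lemma B.3.** Let $z_i\in\mathbb R$ and $p_i\ge0$, $1\le i\le m$, satisfy $\sum_{z_i\in I}p_i^2\le Cm|I|$ whenever $|I|\ge m^{-1/2}$. For all $f\in L^2(\mathbb R)$ and $h\in\mathbb R^m$,
$$\frac1{\sqrt m}\sum_ip_i\int_{z_i-|h_i|}^{z_i+|h_i|}|f|\le C'\|f\|_{L^2}\langle h\rangle .$$

*Proof.* Let $r_i=\max(|h_i|,m^{-1/2})$, so that $|r|\le\langle h\rangle$. Partition $\mathbb R$ into intervals of length $m^{-1/2}$, and let $I_i$ be the one containing $z_i$. The $i$th integral is at most $4r_i\inf_{I_i}f^*$, where $f^*$ is the centered Hardy–Littlewood maximal function. Moreover,
$$\sum_ip_i^2\big(\inf_{I_i}f^*\big)^2\le Cm\|f^*\|_{L^2}^2\le Cm\|f\|_{L^2}^2$$
by the maximal theorem. Apply the Cauchy–Schwarz inequality. ∎

Write $\xi^<$ for the part of $\xi$ of degree below $k$, and put
$$\kappa^l_i=\max_{1\le j\le k}\ \sup_{|s|\le|\delta z_i^l|}|\sigma^{(j)}(z^l_i+s)-\sigma^{(j)}(z^l_i)| .$$

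**Lemma B.4.** On the events of Lemmas 3.2 and B.1, for all $x\in\mathcal X$, $|\Delta|\le R$ and $l\le L$,
$$|(\delta Z^l)^<|\le\Lambda,\qquad|\delta Z^l|+|\kappa^l|+\sqrt m\,|\delta F^l|\le\Lambda m^{1/6}.$$
If $l=1$ or $\sigma'$ is bounded, then $|\delta z^l|\le C$. If $\rho$ is polynomially bounded, the factor $m^{1/6}$ can be omitted.

*Proof.* We have $|\delta Z^1|\le C$. Suppose the bounds on $\delta Z^l$ hold, and write $h=\delta z^l$, so that $|h|\le\Lambda$. The functions $\sigma^{(j)}$ with $j<k$ are $\Lambda$-Lipschitz on the relevant range. The Cauchy–Schwarz inequality therefore gives
$$(\kappa_i^l)^2\le\Lambda h_i^2+|h_i|\int_{|s-z^l_i|\le|h_i|}\rho(s)^2\,ds .$$
The indices with $|h_i|>m^{-1/3}$ satisfy $\sum|h_i|\le m^{1/3}|h|^2$, and each of their integrals is at most $\Lambda$. For the remaining indices, Lemma 3.2(2) shows that each $s$ lies in at most $Cm^{2/3}$ of the domains of integration. Their total is at most $m^{-1/3}\cdot Cm^{2/3}\cdot\Lambda$. Hence $|\kappa^l|^2\le\Lambda m^{1/3}$. If $\rho$ is polynomially bounded, then simply $\kappa^l_i\le\Lambda|h_i|$.

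In (1), the coefficients of $\xi$ of degree $k$ enter only through the term $j=1$, and $\sigma^{(k)}$ affects only degree $k$. Thus
$$\sqrt m\,|\delta F_i^l|\le\Lambda(\kappa_i^l+|\delta Z_i^l|),\qquad\sqrt m\,|(\delta F_i^l)^<|\le\Lambda|(\delta Z_i^l)^<| .$$
The first identity in (7) gives $|\delta Z^{l+1}|\le4\sqrt m|\delta F^l|+C$, separately in each degree. This closes the induction. In degree zero, $\Lambda$ may be replaced by $\sup|\sigma'|$ when this is finite. ∎

**Lemma B.5.** Every continuous $\mathcal L\ge0$ on a Euclidean space has a gradient flow from every initial point.

*Proof.* Let $\theta^s$ minimize $\mathcal L+|\cdot-\theta|^2/(2s)$. De Giorgi's estimates [1, Lemma 3.1.3 and Theorem 3.1.4] state that $|\partial\mathcal L|(\theta^s)\le|\theta^s-\theta|/s$ and
$$\mathcal L(\theta^h)+\frac{|\theta^h-\theta|^2}{2h}+\int_0^h\frac{|\theta^s-\theta|^2}{2s^2}\,ds=\mathcal L(\theta).$$
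Iterate with step $h$. The piecewise linear interpolants have derivatives bounded in $L^2$, so a subsequence converges locally uniformly as $h\to0$. The interpolants formed by the $\theta^s$ have the same limit, since $|\theta^s-\theta|^2\le2h\mathcal L(\theta_0)$. Sum the identities between two grid times. Weak lower semicontinuity, Fatou's lemma and continuity of $\mathcal L$ give (5) in the limit. ∎

**Lemma B.6.** Suppose $\mathcal S^2\ge\mu\mathcal L$ on the open ball about $\theta_0$ of radius $R>2\sqrt{\mathcal L(\theta_0)/\mu}$. Then every gradient flow stays in this ball, and
$$\mathcal L(\theta_t)\le e^{-\mu t/2}\mathcal L(\theta_0),\qquad\int_t^\infty|\dot\theta|\le2\sqrt{\mathcal L(\theta_t)/\mu}.$$

*Proof.* By (5), $f(t)=\mathcal L(\theta_t)$ is nonincreasing and $f'\le-\frac12(|\dot\theta|^2+\mathcal S^2)$ almost everywhere. While the flow is in the ball and $f>0$, this gives $(\log f)'\le-\mu/2$ and $(\sqrt f)'\le-\sqrt\mu\,|\dot\theta|/2$. These inequalities may be integrated because both functions are nonincreasing. Once $f=0$, (5) forces the curve to be constant. The length travelled is thus less than $R$, so the flow never exits the ball, and both bounds follow. ∎
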